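# How Far Can Negative Samples Improve In-context Learning? The Exact Risk of One Softmax Head

Claude

*Autonomous unpublished manuscript*

## Abstract

Reading attention as a contrastive learner led Ren and Liu (2024) to subtract the mean of some negative samples from each value. They left open how to choose these samples. We determine what the best choice achieves for one softmax head on noiseless Gaussian linear regression, when attention scores and negatives depend only on covariates. Take dimension $d$, $N\gg d$ demonstrations, and $K\to\infty$ negatives per token with strength $\beta$. The optimal risk is
$$\frac dN\left[(1-\tau)_+^2+o(1)\right],\qquad \tau=\lim\frac{\beta\,m(K/N)\sqrt N}{d},$$
where $m(r)$ is the mean of the upper $r$-tail of a standard Gaussian. The lower bound covers every key-query matrix and every such selection rule. Thus negative samples improve on the leading-order risk $d/N$ of one gradient step only when the context is nearly quadratic in $d$. For $K=N^{o(1)}$, they remove that term entirely beyond $N\sim d^2/(4\beta^2\log d)$. Choosing negatives by their attention scores, as in the original proposal, cannot improve on one gradient step anywhere in this range. An optimal rule instead ranks tokens using the error of the sample covariance.

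## 1 Introduction

Transformers can learn a task from demonstrations in their input, an ability known as in-context learning (ICL). One explanation is that attention performs gradient descent on these demonstrations (von Oswald et al., 2023). For linear regression, this also describes a limit. The best single layer of linear attention takes one gradient step (Ahn et al., 2023; Mahankali et al., 2023). Its risk is about $d/N$ even without label noise, although $d$ demonstrations already determine the task.

Ren and Liu (2024) associate a softmax layer with a dual model trained on a contrastive loss. That loss has only positive pairs, so they add negative samples and translate the change back into attention. In the resulting *negative model*, each token subtracts a multiple of the average value of its negatives. Their experiments take the tokens with the lowest attention scores as negatives. The gains are inconsistent, and they call for a better selection method. This leaves a basic question: *How much can any choice of negative samples improve an attention layer, and which choice is best?*

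We answer it for linear regression. First, we prove a lower bound over all selection rules, regardless of their computational cost. Next, we show that rules based on attention scores cannot beat one gradient step. Finally, we construct a rule that attains the general lower bound, including its constant. All results concern the actual softmax, and the lower bounds impose no norm, rank or symmetry condition on the key-query matrix.

## 2 Preliminaries

### 2.1 In-context Learning with Negative Samples

The covariates $X=[x_1,\dots,x_N]$ and the query $q$ are independent $\mathcal N(0,I_d)$ vectors. Each prompt has a fresh task $w\sim\mathcal N(0,I_d/d)$ and labels $y_i=w^Tx_i$. The negative model (Ren and Liu, 2024, Section 4) predicts
$$\hat y=c\sum_{i=1}^N a_i(q)\Big(y_i-\beta\sum_jP_{ij}y_j\Big),\qquad a_i(q)=\frac{e^{x_i^TMq}}{\sum_l e^{x_l^TMq}}.\tag{1}$$
Here $\beta>0$ is fixed, and $c\in\mathbb R$ and $M\in\mathbb R^{d\times d}$ are pretrained weights that do not depend on the prompt. Row $i$ of $P$ describes the negatives of token $i$.

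Scores read covariates and values read labels, as in the regression example in Appendix F of Ren and Liu (2024). Letting values also read covariates would only increase the risk, since $w$ is centered.

### 2.2 Selection Rules

A *selection rule* chooses $P$ from $X$ and independent randomness, subject to
$$P_{ii}=0,\qquad \textstyle\sum_jP_{ij}=1,\qquad P_{ij}\in\{0,1/K\}.$$
A *weighted rule* may use any $P_{ij}\in[0,1/K]$. Rules see neither the labels nor the query, so the selection step cannot solve the regression itself.

A rule is *score-based* if row $i$ depends only on the scores $(x_j^TMx_i)_j$ and the independent randomness. Examples include lowest-score, highest-score and random negatives.

Put $z_i=\sum_jP_{ij}x_j$, $\tilde x_i=x_i-\beta z_i$ and $h(q)=\sum_ia_i(q)\tilde x_i$. Averaging over $w$ gives the risk
$$\mathcal R=\mathbb E(\hat y-w^Tq)^2=\mathbb ER,\qquad R=\tfrac1d\,\mathbb E_q\|c\,h(q)-q\|^2.\tag{2}$$
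For comparison, one gradient step with the best step size has risk $(d+1)/(N+d+1)$.

### 2.3 The Asymptotic Regime

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define
$$m(r)=\varphi(\Phi^{-1}(1-r))/r.$$
This function is decreasing, $m(1/2)=\sqrt{2/\pi}$, and $m(r)\sim\sqrt{2\log(1/r)}$ as $r\to0$. We abbreviate $m=m(K/N)$ and assume throughout that
$$d\to\infty,\qquad N/d\to\infty,\qquad 1\le K\le N/2,\qquad \beta m\sqrt N/d\to\tau\in[0,\infty).\tag{3}$$
In particular, $N=O(d^2)$. Weights and rules may vary with $d$.

## 3 Limits of the Negative Model

This section addresses two questions: (i) *What is the least risk that a selection rule could reach?* (ii) *Can attention scores identify useful negatives?*

### 3.1 Connecting Negative Samples with the Covariance Error

We begin informally. With a linear feature map, one step on the contrastive loss of the dual model produces a weight proportional to $w^T\sum_i\tilde x_ix_i^T$. This matrix splits as
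$$\sum_i\tilde x_ix_i^T=NI+G-\beta\sum_iz_ix_i^T,\qquad G:=\sum_i(x_ix_i^T-I).$$
The covariance error $G$ has $\|G\|_F^2\approx Nd^2$ and causes the risk $d/N$. To help, the negatives must cancel it.

Their inner product with $G$ is $\beta\sum_{i,j}P_{ij}\,x_j^TGx_i$. For fixed $i$, the numbers $x_j^TGx_i$ resemble independent Gaussians of standard deviation $d\sqrt N$. Even the largest $K$ average only $md\sqrt N$. So the negatives should cancel at most a fraction $\tau$ of $G$.

### 3.2 A Lower Bound for Every Selection Rule

The softmax nonlinearity and the choice of $M$ offer no way around this obstruction.

**Theorem 3.1.** *For all weights $c,M$ and every weighted rule,*
$$\liminf\frac Nd\,\mathcal R\ \ge\ (1-\tau)_+^2.$$

The proof is in Appendix B.

**Short contexts:** Since $m=O(\sqrt{\log N})$, we have $\tau=0$ whenever $N\log N=o(d^2)$. At these lengths, no number of negatives and no selection rule improves the leading-order risk of one gradient step.

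**Arbitrary weights:** The proof does not expand the softmax. It shows that small risk itself forces most singular values of $cM$ to be at least $1-o(1)$. Small risk also makes the normalizer negligible when the mean Jacobian of the head is tested against $G$.

### 3.3 Rules Based on Attention Scores

**Theorem 3.2.** *For all weights $c,M$, every score-based weighted rule and every $\tau$ in (3),*
$$\liminf\frac Nd\,\mathcal R\ \ge\ 1.$$

This is also proved in Appendix B. Row $i$ of the attention matrix reveals one linear projection of each other token, which says too little about $G$. The theorem covers the lowest-score rule of Ren and Liu (2024), even when $M$ is optimized for that rule. The constant $1$ is attained when $\beta=1$ and $K\to\infty$ (Appendix C.4).

## 4 Negative Samples Inspired by the Lower Bound

Section 3.1 suggests giving token $i$ the negatives $j$ with the **largest** values of
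$$x_j^T(\hat\Sigma-I)x_i,\qquad \hat\Sigma=XX^T/N.$$
Our construction applies this ranking with sample splitting. It then makes a small correction that centers the values, and rounds to exactly $K$ negatives per token.

**Theorem 4.1.** *If $K\to\infty$, there are an unweighted selection rule and weights $M=\theta I/\sqrt d$, $c=\sqrt d/\theta$, with $\theta\to0$, such that*
$$\frac Nd\,\mathcal R\ \to\ (1-\tau)_+^2.$$
*With weighted rules, this holds for every sequence $K$.*

Past $\tau=1$, weighted negatives cancel the error exactly.

**Theorem 4.2.** *Consider the event that some weighted $P$ satisfies*
$$\sum_i\tilde x_i=0,\qquad \sum_i\tilde x_ix_i^T=NI.\tag{4}$$
*Its probability tends to $1$ if $\tau>1$, and to $0$ if $\tau<1$.*

Both proofs are in Appendix C.

**Exact regression with one head:** Under (4), take $M=\theta I/\sqrt d$ and $c=\sqrt d/\theta$. Expanding (1) to first order gives $\hat y\to w^Tq$ as $\theta\to0$. One choice of negatives, made without labels, thus solves every linear task on the given covariates.

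**The number of negatives:** Solving $\tau=1$ gives the critical context length.

| Negatives per token | Critical $N$ |
|---|---|
| $K=N^{o(1)}$ | $d^2/(4\beta^2\log d)$ |
| $K=N^{\alpha}$, $0<\alpha<1$ | $d^2/(4(1-\alpha)\beta^2\log d)$ |
| $K=rN$, $0<r\le1/2$ | $d^2/(\beta\, m(r))^2$ |

For $\beta=0.1$ and $r=0.2$, one setting used by Ren and Liu (2024), the critical length is about $51d^2$. Their generalization bound for the dual loss decreases slightly as $r$ grows. The optimal prediction risk moves the other way, because a larger set of negatives must be less selective.

## 5 Related Work

The negative model and the problem of choosing its samples are due to Ren and Liu (2024). Their bounds concern the dual loss rather than the prediction risk.

For linear attention, the optimality of one gradient step is due to Ahn et al. (2023) and Mahankali et al. (2023). Cui et al. (2024) compare one and several softmax heads. Chen et al. (2024) determine the optimal single head with label-free scores when $N$ is proportional to $d$. He et al. (2025) show that heads of opposite signs and small scores approximate a debiased gradient step. We also use small scores, but cancel the constant term through the negatives. These works do not optimize over negative samples.

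The closest mathematical work concerns linear associative memory. Barnfield et al. (2026) prove the retrieval threshold $d^2=2N\log N$, also predicted by Giorlandino et al. (2026). They study tail averages, in which the same function $m(r)$ appears, and use a Gaussian representation of scores analogous to our Lemma A.2(c). At $K=\beta=1$, Theorem 4.2 has their threshold for the same extreme-value reason. Their problem is to store independent key-target pairs in a matrix, and it does not give the risk bounds proved here.

The sets of attainable negative means in Appendix C are the zonoid trimmed regions of Koshevoy and Mosler (1997). Sample splitting and randomized rounding are standard techniques.

## 6 Conclusion and Limitations

We determined the optimal leading-order risk of the negative model on linear regression. Negative samples can take one head beyond one gradient step. Doing so requires a nearly quadratic context and information that a row of attention scores does not contain.

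The analysis has three limitations. (1) It treats one head, Gaussian covariates and label-free scores, so it does not directly cover the experiments of Ren and Liu (2024). (2) Independent centered label noise preserves the lower bounds, but the matching construction uses noiseless labels. (3) For a bounded number of unweighted negatives, Theorem 3.1 holds but we do not determine the optimum.

## A Gaussian Estimates

Write $\ell=\log d$ and $A_l=x_lx_l^T-I$. Let $\operatorname{top}_k$ denote the average of the $k$ largest coordinates of a vector. Constants may depend on fixed parameters, but not on $d$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-p})$ for every $p$.

We write $Y=O_\prec(b)$ if $\|Y\|_{L^p}\le C_{p,\eta}d^\eta b$ for all $p\ge1$ and $\eta>0$, uniformly in any indices. Such bounds pass to products, conditional expectations and maxima over polynomially many indices. They imply $|Y|\le d^\eta b$ w.o.p. By hypercontractivity, a Gaussian polynomial of bounded degree is $O_\prec$ of its $L^2$ norm.

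Standard estimates (Vershynin, 2018) give $\|G\|_{op}=O_\prec(\sqrt{Nd})$ and show that the following event $\mathcal E$ holds w.o.p.:
$$\max_i\|x_i\|\le2\sqrt d,\qquad \max_{i\ne j}|x_i^Tx_j|\le d^{2/3},\qquad \Big\|\sum_ix_i\Big\|\le2\sqrt{Nd},$$
$$\|X\|_{op}\le2\sqrt N,\qquad \|G\|_{op}\le C\sqrt{Nd},\qquad \sum_i(\|x_i\|^2-d)^2\le3Nd.$$
The other concentration inequalities we use are in Boucheron et al. (2013).

**Lemma A.1.** *If $\zeta\sim\mathcal N(0,I_n)$ and $r=k/n\le3/4$, then*
$$(1-k^{-1/2})\,m(r)\le\mathbb E\operatorname{top}_k(\zeta)\le m(r).$$
*Also, $m((1+\epsilon)r)\ge(1-4\epsilon)m(r)$ whenever $\epsilon\ge0$ and $(1+\epsilon)r\le3/4$.*

*Proof.* Let $t=\Phi^{-1}(1-r)$. The upper bound follows from $\operatorname{top}_k(\zeta)\le t+k^{-1}\sum_j(\zeta_j-t)_+$.

Let $L$ count the coordinates above $t$. These have conditional mean $m(r)$, and the others have conditional mean $-rm(r)/(1-r)$. Choosing $k$ coordinates, as many as possible above $t$, gives
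$$\mathbb E\operatorname{top}_k(\zeta)\ge m(r)\Big(1-\frac{\mathbb E(k-L)_+}{k(1-r)}\Big).$$
Now use $\mathbb E(k-L)_+\le\frac12\sqrt{k(1-r)}$. The last claim follows because $(rm(r))'=t\ge-1$ and $m(r)\ge0.4$ on $(0,3/4]$. ∎

**Lemma A.2.** *For $d\le N\le Cd^2$, the following hold.*

*(a) $\|G\|_F^2=Nd^2+O_\prec(Nd^{3/2})$.*

*(b) $x_i^TGx_i=d^2+O_\prec(d\sqrt N)$, with mean $d(d+1)$. Also $\|Gx_i\|=d\sqrt N+O_\prec(d^{3/2})$.*

*(c) For each $i$ there is a standard Gaussian vector $\zeta^{(i)}\in\mathbb R^{N-1}$, on an enlarged probability space, with $x_j^TGx_i=d\sqrt N\,\zeta_j^{(i)}+O_\prec(d^{3/2})$ for all $j\ne i$.*

*(d) For a fixed unit vector $f$, $f^TGx_i=O_\prec(\sqrt{Nd})$. For $i\ne j$, $x_j^TG^2x_i=O_\prec(d^{5/2}\sqrt N)$.*

*Proof.* For (a), $\|A_l\|_F^2=d^2+O_\prec(d^{3/2})$. The terms $\langle A_l,A_{l'}\rangle$ with $l<l'$ are centered and uncorrelated, with variance $2d(d+1)$. Their sum is therefore $O_\prec(Nd)$.

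For (b) and (c), put $u=x_i/\|x_i\|$ and write $x_j=g_ju+\xi_j$ with $\xi_j\perp u$ for $j\ne i$. Let $v=\sum_{j\ne i}g_j\xi_j$. Then
$$Gx_i=\|x_i\|(\lambda u+v),\qquad \lambda=\|x_i\|^2+\|g\|^2-N=d+O_\prec(\sqrt N).$$
Since $\|v\|^2/\|g\|^2\sim\chi^2_{d-1}$, we have $\|x_i\|\|v\|=d\sqrt N+O_\prec(\sqrt{Nd})$. This gives (b).

Given $(x_i,g,v)$, the vector $(\xi_j^Tv)_j$ is Gaussian and can be written as
$$\frac{\|v\|^2}{\|g\|^2}\,g+\|v\|\Big(\zeta-\frac{g^T\zeta}{\|g\|^2}\,g\Big),$$
with $\zeta$ standard Gaussian and independent of $(x_i,g,v)$. Its coordinates are $\|v\|\zeta_j+O_\prec(d)$. As $x_j^TGx_i=\|x_i\|(\lambda g_j+\xi_j^Tv)$, (c) follows.

For (d), $f^TA_ix_i=O_\prec(d)$, while $f^T(G-A_i)x_i$ has second moment $(N-1)(d+1)$. Finally, let $G'=G-A_i-A_j$. By independence and $\|G'^2\|_F\le\sqrt d\,\|G'\|_{op}^2$, we have $x_j^TG'^2x_i=O_\prec(Nd^{3/2})$. The vectors $(G-G')x_i$ and $(G-G')x_j$ have norm $O_\prec(d^{3/2})$, so (b) completes the proof. ∎

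## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.1

Pass to a subsequence realizing the lower limit. We may assume $\mathcal R\le2d/N$, since otherwise there is nothing to prove. Set $U=\sqrt{NR/d}$, so $\mathbb EU^2\le2$. Fix $\epsilon\in(0,1)$.

**Step 1: the mean Jacobian.** Define
$$h_0(q)=\sum_ia_i(q)x_i,\qquad S=\sum_i\mathbb E_q[a_i]\,\tilde x_ix_i^T,\qquad F=\mathbb E_q[hh_0^T].$$
Put $T=S-F$ and $B=cM$. Differentiating the softmax gives $\mathbb E_q\nabla h=TM$. Gaussian integration by parts and Bessel's inequality yield
$$\Delta:=TB-I=\mathbb E_q[(ch-q)q^T],\qquad \|\Delta\|_F^2\le dR.\tag{5}$$

**Step 2: the normalizer.** Work on $\mathcal E\cap\{R\le1/4\}$. By Cauchy–Schwarz,
$$d/2\le c\,\mathbb E_q[h^Tq]\le|c|\,\mathbb E_q\max_i|\tilde x_i^Tq|\le C|c|\sqrt{d\ell}.$$
Hence $1/|c|\le C\sqrt{\ell/d}$. For any matrix $H$ not depending on $q$,
$$c\langle H,F\rangle=\mathbb E_q[q^THh_0]+\mathbb E_q[(ch-q)^THh_0].$$
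Because $h_0$ is a convex combination of the $x_i$, the two terms are bounded in absolute value by $C\|H\|_{op}\sqrt{d\ell}$ and $2\|H\|_{op}d\sqrt R$. Therefore
$$|\langle H,F\rangle|\le C\|H\|_{op}\big(\ell+\sqrt{\ell dR}\big).\tag{6}$$

**Step 3: few singular values are small.** Take a singular value decomposition $B=\sum_{k=1}^d\sigma_ku_kv_k^T$. Let $\mathcal I=\{k:\sigma_k<1-\epsilon\}$, $n_0=|\mathcal I|$ and $H=\sum_{k\in\mathcal I}\sigma_kv_ku_k^T$. By (5),
$$\langle H,T\rangle=\sum_{k\in\mathcal I}v_k^TTBv_k\ge n_0-d\sqrt R.$$
The matrix $H$ is deterministic, with $\|H\|_{op}\le1$ and $\operatorname{tr}H\le(1-\epsilon)n_0$. So $x_j^THx_i=\mathbf 1_{i=j}\operatorname{tr}H+O_\prec(\sqrt d)$, and w.o.p.
$$\langle H,S\rangle\le(1-\epsilon)n_0+Cd^{2/3}.$$
By Markov's inequality, $R\le4d/N$ with probability at least $1/2$. On an outcome where all these bounds and (6) hold,
$$\epsilon n_0\le2d\sqrt{d/N}+Cd^{2/3}.$$
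Since $n_0$ is deterministic, $n_0=o(d)$.

**Step 4: testing against the covariance error.** Let
$$\Pi=\sum_{k\notin\mathcal I}u_ku_k^T,\qquad B^+=\sum_{k\notin\mathcal I}\sigma_k^{-1}v_ku_k^T,\qquad G_\Pi=\Pi G\Pi,\qquad V=d^{-2}\langle G_\Pi,S\rangle.$$
Then $T\Pi=(I+\Delta)B^+$ and $\|B^+\|_{op}\le(1-\epsilon)^{-1}$. Consequently,
$$\langle G_\Pi,T\rangle\le\langle G_\Pi,B^+\rangle+(1-\epsilon)^{-1}\|G\|_F\sqrt{dR}.$$
The first term on the right is centered with variance $O(Nd)$, so it is $O_\prec(\sqrt{Nd})$. By (6), $d^{-2}|\langle G_\Pi,F\rangle|\le C\ell d^{-1/2}(1+U)$. Lemma A.2(a) now shows that w.o.p., if $R\le1/4$, then
$$V\le(1-\epsilon)^{-1}U+o(1)(1+U),\tag{7}$$
where the $o(1)$ is deterministic.

Lemma A.2(b,c), applied in the range of $\Pi$, gives $|V|\le1+O_\prec(\sqrt N/d)$. If $R>1/4$, then $U>\frac12\sqrt{N/d}$, so (7) holds w.o.p. in that case too. The exceptional event contributes $o(1)$ to $\mathbb EV$ by Cauchy–Schwarz. Thus
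$$\mathbb EV\le(1-\epsilon)^{-1}\sqrt{N\mathcal R/d}+o(1).\tag{8}$$

**Step 5: decoupling from the attention weights.** We have
$$d^2\,\mathbb EV=\mathbb E\sum_ia_i(q)\,\tilde x_i^TG_\Pi x_i.$$
Fix $q$, and let $\Pi'$ project onto $\operatorname{range}(\Pi)\cap(Mq)^\perp$. Its rank is $d-o(d)$, and $\Pi=\Pi'+ff^T$ with $f$ a unit vector or zero. For all $i,j$,
$$x_j^T(G_\Pi-G_{\Pi'})x_i=(f^Tx_j)f^TG_\Pi x_i+(f^Tx_i)f^TG_\Pi x_j-(f^Tx_i)(f^Tx_j)f^TGf.$$
By Lemma A.2(d), this is $O_\prec(\sqrt{Nd})$, uniformly in $q$. Replacing $G_\Pi$ by $G_{\Pi'}$ therefore changes the expectation by $o(d^2)$.

Every weighted rule satisfies
$$\tilde x_i^TG_{\Pi'}x_i\ge\Lambda_i:=x_i^TG_{\Pi'}x_i-\beta\operatorname{top}_K\big((x_j^TG_{\Pi'}x_i)_{j\ne i}\big).$$
The $\Lambda_i$ are identically distributed functions of $\Pi'X$, which is independent of $a(q)$. By Lemmas A.1 and A.2(b,c),
$$\mathbb E\sum_ia_i\Lambda_i=\mathbb E\Lambda_1\ge d^2-\beta md\sqrt N-o(d^2).$$
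Hence $\mathbb EV\ge1-\tau-o(1)$. Combine this with (8) and let $\epsilon\to0$. ∎

### B.2 Proof of Theorem 3.2

Steps 1–4 are unchanged. Step 5 shows that the terms $x_i^TG_\Pi x_i$ contribute $1-o(1)$ to $\mathbb EV$. It remains to show that the negatives contribute $o(1)$.

Fix $q$ and $i$, and let $Q$ project onto the span of $Mq$ and $Mx_i$. Let $\mathcal F_i$ be generated by $x_i$, all $Qx_l$, and the randomness of the rule. Both $a_i(q)$ and row $i$ of $P$ are $\mathcal F_i$-measurable.

For $j\ne i$, expand $x_j^TG_\Pi x_i=\sum_lx_j^T\Pi A_l\Pi x_i$. The terms $l=i$ and $l=j$ are $O_\prec(d^{3/2})$. By conditional independence, the remaining terms have conditional mean
$$(Qx_j)^T\Pi\Big(\sum_{l\ne i,j}QA_lQ\Big)\Pi x_i.$$
Since $Q$ has rank at most two and depends only on $x_i$, this is $O_\prec(1\cdot\sqrt N\cdot\sqrt d)$. As $\sum_{i,j}a_iP_{ij}=1$,
$$\Big|\mathbb E\sum_{i,j}a_iP_{ij}\,x_j^TG_\Pi x_i\Big|\le\mathbb E\max_{i\ne j}\big|\mathbb E[x_j^TG_\Pi x_i\mid\mathcal F_i]\big|=o(d^2),$$
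uniformly in $q$. So $\mathbb EV\to1$, and (8) finishes the proof. ∎

## C Proofs of Theorems 4.1 and 4.2

We assume $K\to\infty$ in the constructions. For weighted rules this loses nothing: replacing $K$ by $\max(K,\lceil\log N\rceil)$ shrinks the class of rules and preserves $\tau$.

Let $\mathcal Z_i$ be the set of values of $z_i$ attainable by weighted rules. It is the convex hull of the averages of $K$ tokens other than $i$. Its support function is $u\mapsto\operatorname{top}_K((u^Tx_j)_{j\ne i})$. Write $\hat x_i=(1,x_i)\in\mathbb R^{d+1}$.

### C.1 Constructing Weighted Negatives

**Lemma C.1.** *There is a deterministic $\rho\ge1/3$, with $\rho\ge m/C$ if $\tau>0$, such that w.o.p.:*

*(a) every $\mathcal Z_i$ contains the ball of radius $\rho$ about $0$;*

*(b) every $Y\in\mathbb R^{d\times(d+1)}$ equals $\sum_it_i\hat x_i^T$ for some vectors with $\max_i\|t_i\|\le4\|Y\|_F/N$.*

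*Proof.* (a) Put $K'=\max(K,\lceil\sqrt{Nd}\rceil)$ and $\rho=m(K'/N)/2$. For large $d$, $K'\le N/2$, so $\rho\ge1/3$. If $\tau>0$, then $N\ge d^2/(C\ell)$, so $m(\lceil\sqrt{Nd}\rceil/N)\ge\sqrt\ell/C$ and $\rho\ge m/C$.

Gordon's inequality (Gordon, 1985) states that, for a standard Gaussian $d\times n$ matrix $W$ and a finite set $\mathcal P\subset\mathbb R^n$ of vectors of norm $b$,
$$\mathbb E\min_{\|u\|=1}\max_{p\in\mathcal P}u^TWp\ge\mathbb E\max_{p\in\mathcal P}\zeta^Tp-b\sqrt d,\qquad \zeta\sim\mathcal N(0,I_n).$$
With Lemma A.1, it shows that $\min_{\|u\|=1}\operatorname{top}_{K'}((u^Tx_j)_{j\ne i})$ has mean at least $(2-o(1))\rho-\sqrt{d/K'}$. This minimum is $K'^{-1/2}$-Lipschitz in $X$, so it exceeds $\rho$ w.o.p., for all $i$. Since $\operatorname{top}_K\ge\operatorname{top}_{K'}$, (a) follows.

(b) For a unit vector $u=(u_0,u_1)$, we have $\mathbb E|u^T\hat x_i|\ge\max(|u_0|,\sqrt{2/\pi}\|u_1\|)\ge1/2$. By symmetrization and contraction, $\min_{\|u\|=1}\sum_i|u^T\hat x_i|$ has mean at least $N/2-C\sqrt{Nd}$. It is $\sqrt N$-Lipschitz in $X$, so it exceeds $N/4$ w.o.p.

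Applying this to each row of a matrix $H$ and using Minkowski's inequality gives $\sum_i\|H\hat x_i\|\ge N\|H\|_F/4$. The left side is the support function of the convex set $\{\sum_it_i\hat x_i^T:\|t_i\|\le1\}$. This proves (b). ∎

**Lemma C.2.** *Let $\tau>0$ and fix an integer $J\ge10$. There are $z_i^\circ\in\mathcal Z_i$ and a deterministic $\gamma$, with $\liminf\beta\gamma\ge(1-9/J)\tau$, such that*
$$\Big\|\sum_iz_i^\circ\hat x_i^T-[\,0,\ \gamma G\,]\Big\|_F=o_{\mathbb P}(d\sqrt N).$$

*Proof.* Split the tokens into blocks $I_1,\dots,I_J$ whose sizes differ by at most one. Let $k=\lceil K/(J-1)\rceil$ and $G_b=\sum_{l\notin I_b}A_l$. For $i\notin I_b$, let $z_{i,b}$ average the $k$ tokens $j\in I_b$ with the largest $x_j^TG_bx_i$. Define
$$z_i^\circ=\frac1{J-1}\sum_{b:\,i\notin I_b}z_{i,b},\qquad \gamma=\frac{m(kJ/N)\sqrt{N(1-1/J)}}d.$$
Each $z_i^\circ$ averages at least $K$ distinct other tokens, so it lies in $\mathcal Z_i$. Eventually $kJ/N\le(1+2/J)K/N$, and Lemma A.1 gives the bound on $\gamma$.

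Since $\sum_bG_b=(J-1)G$, it suffices to prove, for each $b$, that
$$Y:=\sum_{i\notin I_b}z_{i,b}\hat x_i^T=[\,0,\ \gamma G_b\,]+o_{\mathbb P}(d\sqrt N)\tag{9}$$
in Frobenius norm.

Put $n=|I_b|$, $N'=N-n$ and $u_i=G_bx_i/\|G_bx_i\|$. Recall that $N\ge d^2/(C\ell)$ and $mN\asymp d\sqrt N$. By Lemma A.2, w.o.p.
$$\max_i\Big\|u_i-\frac{G_bx_i}{d\sqrt{N'}}\Big\|\le d^{-1/3},\qquad \max_{i\ne l}|u_i^Tu_l|\le d^{-1/3}.$$
Condition on tokens outside $I_b$ that satisfy these bounds and those defining $\mathcal E$.

*The mean.* We have $\mathbb Ez_{i,b}=\mu u_i$, where $\mu=(1+o(1))\,m(kJ/N)$ by Lemma A.1. The matrix with columns $\hat x_i$ has operator norm $O(\sqrt N)$. Thus, with sums over $i\notin I_b$,
$$\sum_iu_i\hat x_i^T=\frac{[\,G_b\sum_ix_i,\ N'G_b+G_b^2\,]}{d\sqrt{N'}}+o(N)=\Big[\,0,\ \frac{\sqrt{N'}}dG_b\Big]+o(N).$$
Here we used $\|G_b\sum_ix_i\|\le CNd$ and $\|G_b^2\|_F\le CNd^{3/2}$. Multiplying by $\mu$ gives (9) for $\mathbb EY$.

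*Overlaps.* Let $\mathcal N_i\subset I_b$ be the set selected for $i$. We claim that
$$\mathbb E|\mathcal N_i\cap\mathcal N_l|\le C\ell^5k^2/n\qquad(i\ne l).\tag{10}$$
Put $p=k\ell^2/n$. If $p>1/2$, the trivial bound $k$ suffices.

Otherwise let $t=\Phi^{-1}(1-p)$, so $0\le t\le C\sqrt\ell$. By Chernoff's bound, $\mathcal N_i\subset\{j:u_i^Tx_j>t\}$ except with probability $e^{-\ell^2/8}$. A Gaussian tail bound for $(u_i+u_l)^Tx_j$ gives
$$\Pr(u_i^Tx_j>t,\ u_l^Tx_j>t)\le e^{-t^2/(1+u_i^Tu_l)}\le Ce^{-t^2}\le C\ell p^2.$$
Summing over $j$ proves (10).

*The variance.* Let $Y^{(j)}$ be computed with candidate $j$ deleted. Then
$$Y-Y^{(j)}=\frac1k\sum_{i:\,j\in\mathcal N_i}(x_j-x_{j(i)})\hat x_i^T,$$
where $j(i)$ is the candidate ranked $k+1$ for token $i$. The Efron–Stein inequality gives
$$\mathbb E\|Y-\mathbb EY\|_F^2\le\frac4{k^2}\,\mathbb E\Big[\max_{j\in I_b}\|x_j\|^2\sum_{i,l}|\mathcal N_i\cap\mathcal N_l|\,|\hat x_i^T\hat x_l|\Big].$$
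The event that the maximum exceeds $4d$ contributes $o(1)$. Separating the terms $i=l$ and using (10) for the others bounds the right side by
$$CNd^2/k+CNd^{5/3}\ell^5=o(Nd^2).$$
Chebyshev's inequality proves (9). ∎

**Proposition C.3.** *Fix $s=0$ or $0<s<\tau$. There is a constant $\epsilon_0>0$ such that, with probability tending to one, some $z_1,\dots,z_N$ satisfy*
$$\sum_i\tilde x_i=0,\qquad \sum_i\tilde x_ix_i^T=NI+(1-s)G,$$
*and each $\mathcal Z_i$ contains the ball of radius $\epsilon_0$ about $z_i$. For $s=0$ this holds w.o.p.*

*Proof.* The identities say that $\sum_iz_i\hat x_i^T=\beta^{-1}[\,\sum_ix_i,\ sG\,]$. If $s>0$, choose $J$ and a constant $\epsilon>0$ so that $\lambda=s/(\beta\gamma)\le1-\epsilon$ eventually. If $s=0$, take $\lambda=0$ and $\epsilon=1$. The residual
$$Y=\beta^{-1}\Big[\sum_ix_i,\ sG\Big]-\lambda\sum_iz_i^\circ\hat x_i^T$$
has norm $o_{\mathbb P}(N\rho)$ by Lemma C.2. When $s=0$, its norm is $O(\sqrt{Nd})=o(N\rho)$ on $\mathcal E$.

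Lemma C.1(b) writes $Y=\sum_it_i\hat x_i^T$ with $\|t_i\|\le\epsilon\rho/2$. Set $z_i=\lambda z_i^\circ+t_i$. By Lemma C.1(a) and convexity, $\mathcal Z_i$ contains the ball of radius $\epsilon\rho$ about $\lambda z_i^\circ$. So $\epsilon_0=\epsilon/6$ works. ∎

### C.2 Rounding to Exactly $K$ Negatives

Put $\kappa=\min(K,d^{1/3})$, which tends to infinity.

**Lemma C.4.** *Suppose $\mathcal E$ holds and each $\mathcal Z_i$ contains the ball of radius $\epsilon_0$ about $z_i$. For large $d$, there are averages $z_i'$ of exactly $K$ tokens other than $i$ such that*
$$\Big\|\sum_i(z_i'-z_i)\Big\|\le\frac{Cd}{\sqrt\kappa},\qquad \Big\|\sum_i(z_i'-z_i)x_i^T\Big\|_F\le\frac{Cd\sqrt N}{\sqrt\kappa}.$$

*Proof.* An average of $K$ distinct tokens has squared norm at most $4d/K+d^{2/3}\le5d/\kappa$. To round a set $I$ of rows, replace each current point of $\mathcal Z_i$ by an independent random such average with that mean. The errors $\delta_i$ are centered, and $\mathbb E\|\delta_i\|^2\le5d/\kappa$. By Markov's inequality, some outcome has
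$$\Big\|\sum_{i\in I}\delta_i\Big\|^2\le\frac{15|I|d}\kappa,\qquad \Big\|\sum_{i\in I}\delta_ix_i^T\Big\|_F^2\le\frac{60|I|d^2}\kappa.$$

While $n>2d$ rows remain, round $\lceil n/2\rceil$ of them in this way. Then add $-\sum_{i\in I}\delta_i/\lfloor n/2\rfloor$ to each remaining point, which preserves the sum of all points. This shift has norm at most $C\sqrt{d/(n\kappa)}$. As $n$ halves at each stage, any one point moves by at most $C/\sqrt\kappa<\epsilon_0$ in total, and stays in $\mathcal Z_i$. When at most $2d$ rows remain, round them all.

Only this last stage changes the sum, which gives the first bound. For the second, the rounding errors form a geometric series totaling at most $Cd\sqrt{N/\kappa}$. The shifts contribute at most $C\|X\|_{op}\sqrt{N/\kappa}\le Cd\sqrt{N/\kappa}$. ∎

### C.3 Returning to Softmax Attention

**Lemma C.5.** *Let $M=\theta I/\sqrt d$ and $c=\sqrt d/\theta$, with $1/d\le\theta\le1$. On $\mathcal E$, uniformly over weighted $P$,*
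$$\sqrt{dR}\le e^{5\theta}\Big(\frac cN\Big\|\sum_i\tilde x_i\Big\|+\Big\|\frac1N\sum_i\tilde x_ix_i^T-I\Big\|_F+C\theta\sqrt d\Big)+o(1).$$

*Proof.* Put $v_i=\theta x_i/\sqrt d$ and $\nu_i=e^{(\|v_i\|^2-\theta^2)/2}-1$. Define $\psi_i$ by $e^{v_i^Tq-\theta^2/2}=1+v_i^Tq+\psi_i$. Gaussian integration gives
$$\mathbb E_q[\psi_i\psi_j]=\nu_i\nu_j(1+v_i^Tv_j)+(1+\nu_i)(1+\nu_j)\big(e^{v_i^Tv_j}-1-v_i^Tv_j\big).$$
The first term is a positive semidefinite matrix with trace at most $5\sum_i\nu_i^2\le C\theta^4N/d$. The second has absolute row sums at most $C\sum_j(v_i^Tv_j)^2\le C\theta^4N/d$. Hence
$$\|\mathbb E_q[\psi\psi^T]\|_{op}\le C\theta^4N/d.\tag{11}$$

With $D=\frac1N\sum_ie^{v_i^Tq-\theta^2/2}$, we have the identity
$$D(ch-q)=\frac cN\sum_i\tilde x_i+\Big(\frac1N\sum_i\tilde x_ix_i^T-I\Big)q+\frac cN\sum_i\psi_i\tilde x_i-(D-1)q.$$
By (11) and $\sum_i\|\tilde x_i\|^2\le CNd$, the third term has $L^2$ norm at most $C\theta\sqrt d$. The mean of the $v_i$ has norm at most $2\theta/\sqrt d$, so (11) also gives $\|D-1\|_{L^2}\le C\theta/\sqrt d$.

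On $\{\|q\|\le2\sqrt d\}$, the last term therefore has $L^2$ norm at most $C\theta$, and Jensen's inequality gives $D\ge e^{-5\theta}$. The complement has exponentially small probability. It contributes $o(1)$, since $\|ch-q\|\le Cd^2+\|q\|$. ∎

### C.4 Completing the Proofs

*Proof of Theorem 4.1.* Set $\theta=\kappa^{-1/4}\sqrt{d/N}$, which lies in $[1/d,1]$ for large $d$. For these weights, let the rule choose an unweighted $P$ minimizing $R$. This choice depends only on $X$.

Take $s\le1$ as in Proposition C.3, and round the resulting points by Lemma C.4. In Lemma C.5, the first and third terms are $O(\kappa^{-1/4}d/\sqrt N)$. By Lemma A.2(a), the second is at most $(1-s+o(1))d/\sqrt N$. Since $d/\sqrt N$ is bounded below, the minimizing rule satisfies
$$R\le\big((1-s)^2+o(1)\big)\,d/N$$
with probability tending to one.

The case $s=0$ gives $R\le(1+o(1))d/N$ w.o.p. The remaining event is negligible, because $R\le C(1+c^2\max_i\|x_i\|^2)$ has a polynomially bounded second moment. Thus $\limsup N\mathcal R/d\le(1-s)^2$. Take $s=0$ if $\tau=0$, and otherwise let $s\uparrow\min(\tau,1)$. Theorem 3.1 supplies the matching lower bound. ∎

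*Proof of Theorem 4.2.* If $\tau>1$, apply Proposition C.3 with $s=1$.

Conversely, (4) implies $G=\beta\sum_iz_ix_i^T$. Taking the inner product with $G$ and using Lemma A.2(c),
$$\|G\|_F^2\le\beta d\sqrt N\sum_i\operatorname{top}_K(\zeta^{(i)})+O_\prec(Nd^{3/2}).$$
Each summand has mean at most $m$. By the Gaussian Poincaré inequality, its standard deviation is at most $K^{-1/2}$. This is $o(m)$ for every sequence $K$, since $K\log(N/K)\to\infty$. So the right side is at most $(\tau+o_{\mathbb P}(1))Nd^2$. For $\tau<1$, this contradicts Lemma A.2(a) with probability tending to one. ∎

*Sharpness of Theorem 3.2.* Let $\beta=1$ and $K\to\infty$. Give token $i$ the negatives $i+1,\dots,i+K$ modulo $N$. This fixed rule is score-based. It satisfies $\sum_i\tilde x_i=0$ and
$$\mathbb E\Big\|\sum_iz_ix_i^T\Big\|_F^2=d^2\sum_{i,j}P_{ij}^2+d\sum_{i,j}P_{ij}P_{ji}\le\frac{2Nd^2}K.$$
Lemma C.5 with $\theta=1/d$, together with Theorem 3.2, gives $N\mathcal R/d\to1$. ∎
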